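\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\lpn}{\mathsf{LPN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{Limits of Hardness Amplification for (Sparse) LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Gupta and Li raise the success probability of an $\lpn$ solver from $\eps$ to $1-\delta$, losing a factor $\Theta(\frac1\delta\log\frac1\eps)$ in the parameters. We show that, under subexponential hardness assumptions, some loss is unavoidable, and we determine how small it can be. We work over $\F_2$ with dimension $n$, noise rate $\eta$ and $m$ samples. In this summary $1/\poly(n)\le\eps,\delta\le1/3$.

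Assume that $\lpn$ with $32n$ samples and noise rate $1/20$ needs circuits of size $2^{n^\beta}$ for some $\beta>1/2$. Then there are parameters at which every polynomial-time black-box amplification changes $n$, $m$ or $\eta$ by a relative amount
$\Omega\big(\sqrt{\log(1/\eps\delta)/(\eta m)}\,/\log n\big)$.
This is tight up to the factor $\log n$. For constant $\eps,\delta$, and reductions that change only the noise rate, we find the exact threshold: the increase needed to cover all noise rates $\omega(1/m)\le\eta\le1/20$ is
$\big(\Phi^{-1}(1-\eps)+\Phi^{-1}(1-\delta)+o(1)\big)\sqrt{\eta(1-\eta)/m}$,
where $\Phi$ is the normal distribution function.

Sparse matrices with independent entries behave differently. Under a subexponential assumption on constant-sparsity $\lpn$, for all constants $C,\gamma>0$ there are parameters with constant noise, real expected row weight $\Theta(\log n)$ and $n^C\le m\le\poly(n)$ at which a relative loss of $n^{-1/2-\gamma}$ is necessary. For dense matrices of the same size, $\widetilde O(m^{-1/2})$ suffices.
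\end{abstract}

\section{Introduction}

\paragraph{Learning Parity with Noise $(\lpn)$.}
An $\lpn$ instance is a pair $(A,\,b=As+e)$. The matrix $A\in\F_2^{m\times n}$ and the secret $s\in\F_2^n$ are uniform, the error is $e\sim\Ber(\eta)^m$, and a solver must find $s$. With constant noise and polynomially many samples, the known algorithms take time $2^{n^{1-o(1)}}$; see~\cite{Pra62,Lyu05}. Cryptographic applications need more than the absence of a solver that almost always works. They need every efficient solver to almost always fail.

\paragraph{Sparse Learning Parity with Noise.}
In Sparse-$\lpn$ the rows of $A$ have low weight. The \emph{exact-sparse} variant fixes that weight. In the \emph{approximate-sparse} variant the entries of $A$ are independent and a row has expected weight $\sigma$.

\paragraph{Hardness amplification.}
Using the direct-product framework of Hirahara and Shimizu~\cite{HS23}, Aggarwal, Gupta and Li~\cite{AGL26} related the weak and strong forms of hardness. Let $k=\Theta(\frac1\delta\log\frac1\eps)$. From a solver with success probability $\eps$ in dimension $kn$ at noise rate $(1-(1-2\eta)^k)/2$, they build one with success probability $1-\delta$ in dimension $n$ at noise rate $\eta$. They prove the same for the approximate-sparse variant, where the sparsity also changes from $k\sigma$ to $\sigma$.

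One may hope that all of this loss comes from the method. For noiseless linear systems, Couteau, Melissaris and Sajith~\cite{CMS26} recently amplified the success probability without changing the dimension.

\begin{question}[The loss for $\lpn$]\em
Can the hardness of Search-$\lpn$ be amplified with no change of parameters? If not, what is the least change that suffices?
\end{question}

The proof in~\cite{AGL26} treats dense and approximate-sparse matrices alike, which suggests a second question.

\begin{question}[The loss for Sparse-$\lpn$]\em
Is the least possible loss the same for the two variants?
\end{question}

\paragraph{Our perspective: iterating an amplifier.}
A solver with success probability $1-\delta$ is also a solver with success probability $\eps$ for a slightly harder problem, since the two input distributions overlap. An amplifier restores the success probability to $1-\delta$. If it loses less than the overlap gained, we have made progress and can repeat. Starting from an easy problem, we reach a hard one after about $\sqrt n$ rounds, and each round multiplies the size of the solver by the overhead of the amplifier. So an amplifier with too small a loss gives an algorithm that is too fast.

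\subsection{Our contributions and techniques}

Throughout, $0<\eps,\delta\le1/3$ and $L:=\ln(1/(\eps\delta))$.

\medskip\noindent\textbf{Dense $\lpn$.}
Here each round raises the noise rate by a relative amount of order $\sqrt{L/(\eta m)}$. In particular, a polynomial-time black-box amplifier with no loss, valid at all small noise rates, would give circuits of size $2^{O(\sqrt n\log n)}$ for $\lpn$ with $32n$ samples and noise rate $1/20$.

\medskip\noindent\textbf{Sparse-$\lpn$.}
At constant noise the argument above takes about $\sqrt m$ rounds. It therefore says nothing in the range $m\ge48n^3/\sigma^2$ of~\cite{AGL26}. We instead move $\sigma$ and $m$ together, along a curve on which the expected number of rows of one chosen weight $j$ stays fixed. As $\sigma$ grows, heavier rows become more plentiful and lighter rows become scarcer. Rejection sampling removes the surplus of heavy rows exactly. Only the shortage of light rows is detectable, and we choose $j$ so that there are about $n^{1+\gamma}$ of them. Thus $n^{1/2+O(\gamma)}$ rounds suffice for every polynomial $m$.

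At one end of the curve, rows of weight one reveal the secret. At the other end there are few rows of constant weight, and we prove hardness by a reduction from exact-sparse $\lpn$ with constant sparsity.

\medskip\noindent\textbf{Informal summary of results.}
Take $L=O(\log n)$, and let ``amplifier'' mean a polynomial-time black-box reduction from success probability $\eps$ to $1-\delta$.
\begin{itemize}
\item \textbf{A lower bound for Search-$\lpn$} (Theorem~\ref{thm:dense}). Suppose that $\lpn$ with $M\ge 32n$ samples and noise rate $\eta_0\le1/20$, where $\eta_0M\ge1$, needs circuits of size $2^{\sqrt{\eta_0M}\,n^{\Omega(1)}}$. Then at some parameters every amplifier has relative loss $\Omega(\sqrt{L/(\eta m)}/\log n)$. A loss of $O(\sqrt{L/(\eta m)})$ is achievable there.
\item \textbf{The exact threshold} (Theorem~\ref{thm:sharp}). Under the same assumption, for constant $\eps,\delta$ and amplifiers that keep $n$ and $m$, the two bounds match including the leading constant.
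\item \textbf{A lower bound for the approximate-sparse case} (Theorem~\ref{thm:sparse}). Suppose that constant-sparsity $\lpn$ is $2^{n^\beta}$-hard for some $\beta>1/2$ (Assumption~\ref{as:sparse}). Then for all $C,\gamma>0$ there are parameters with $m\ge n^C$ at which every amplifier has relative loss at least $n^{-1/2-\gamma}$.
\end{itemize}
Under these assumptions, then, lossless amplification is impossible, and the two variants need different losses.

\subsection{Discussion and Comparison to Prior Work}

\paragraph{Earlier barriers.}
Lower bounds and counterexamples for amplification are known for generic or specially constructed primitives~\cite{LTW05,DJMW12}. For $\lpn$, known barriers concern particular techniques, such as code smoothing~\cite{PB25}. The recent reductions of~\cite{AGN26,GV26} address the different question of worst-case hardness. We know of no earlier lower bound on the loss of an arbitrary amplifier for $\lpn$. Ours are gaps between circuit complexities, so they apply to adaptive and non-uniform reductions. They also apply to non-black-box arguments that multiply the size of the solver by a polynomial.

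\paragraph{Ideas from elsewhere.}
Alternating a step to a harder problem with a step that restores the success probability follows the pattern of Impagliazzo and Wigderson~\cite{IW98}. Our rejection sampling is a weighted form of the row filtering in~\cite{AGL26}. Adding overlapping equations to change their weight is a standard device; see~\cite{BH26}. Our two upper bounds serve to calibrate the lower bounds, and they use known tools. One uses random low-rank updates, which appear in the search-to-decision reduction of~\cite{AIK07}, and its variance calculation is the one in~\cite{CMS26}. The other uses reverse hypercontractivity~\cite{MOS13}.

\paragraph{Scope.}
Each lower bound produces \emph{some} parameters in a stated range. This rules out a theorem that covers the whole range, as those of~\cite{AGL26} do, but not one for a single prescribed choice of parameters. We allow the expected row weight $\sigma$ to be real. The approximate-sparse theorem of~\cite{AGL26} is stated for integer $\sigma$, although its proof does not use integrality. We treat only $\F_2$, and we leave open the least loss for the exact-sparse variant.

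\subsection{Organization of the Paper}
Section~\ref{sec:prelim} contains definitions and basic estimates, and Section~\ref{sec:iter} describes the iteration. Section~\ref{sec:dense} treats dense $\lpn$. Section~\ref{sec:sparse} treats the approximate-sparse variant, and Appendix~\ref{app} shows that the trade-off obtained there is close to optimal.

\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for Hamming weight, $\log$ for the binary logarithm, and $W_\eta$ for a $\mathrm{Bin}(m,\eta)$ random variable. Note that $L\ge\ln9$.

\subsection{Information Theory and Probability}

The \emph{Jeffreys divergence} of two distributions is
\[
J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\sum_x(\mu(x)-\nu(x))\ln\frac{\mu(x)}{\nu(x)}.
\]
It is additive over products and satisfies the data processing inequality.

\begin{lemma}[Overlap]\label{lem:overlap}
If $J(\mu,\nu)\le L/8$ and $\nu(E)\ge1-\delta$, then $\mu(E)\ge6\eps/5$.
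\end{lemma}
\begin{proof}
Let $x=\nu(E)$ and $y=\mu(E)$, and suppose that $y<6\eps/5\le2/5$. By data processing,
\[
J(\mu,\nu)\ge(x-y)\ln\frac{x(1-y)}{(1-x)y}\ge\frac4{15}\ln\frac1{3\eps\delta}\ge\frac{2L}{15}>\frac L8,
\]
a contradiction.\qed
\end{proof}

\subsection{Variants of $\lpn$}

In each variant the secret $s\in\F_2^n$ is uniform and must be recovered from $m$ independent samples $(a,\langle a,s\rangle+e)$ with $e\sim\Ber(\eta)$. The variants differ in the row $a$.
\begin{enumerate}
\item In $\lpn_{\eta,n,m}$ it is uniform. We name this problem by the tuple $P=(n,m,\eta)$.
\item In $\lpn^{\approx\sigma}_{\eta,n,m}$ it has law $\Ber(\sigma/n)^n$, for a real $1\le\sigma\le n/2$. We name this problem by $P=(n,m,\eta,\sigma)$.
\item In $\lpn^{=d}_{\eta,n,m}$ it is uniform among the vectors of weight $d$.
\end{enumerate}

\begin{definition}
$S_p(P)$ is the least size of a Boolean circuit that solves $P$ with probability at least $p$. Inputs count towards the size, and negations do not.
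\end{definition}

Our circuits may use random coins of any bias, because the coins can be fixed without lowering the average success probability. The third variant is needed only for the following assumption, which has a parameter $\beta<1$.

\begin{assumption}\label{as:sparse}
For every integer $D$ there is an odd $d\ge3$ such that, for all large $n$, solving $\lpn^{=d}_{1/\ln^3n,\,n,\,n^D}$ with probability $1/2$ needs circuits of size at least $2^{n^\beta}$.
\end{assumption}

The known algorithms take time $2^{n^{1-O(D/d)}}$; see~\cite{BHLM25,LWZR26}. They are consistent with the assumption for every $\beta<1$, and we need it for just one $\beta>1/2$. The assumption concerns random matrices, so the structured easy instances of~\cite{BLRS26} do not contradict it.

\subsection{Decodability of (Sparse) $\lpn$}

\begin{lemma}\label{lem:marked}
Let $\eta\le1/8$, and call a sample \emph{marked} if its row lies in a fixed set of probability at least $\pi$. The probability that correct samples fail to form a strict majority of the marked samples is at most $(1-\pi/3)^m$.
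\end{lemma}
\begin{proof}
Given $t$ marked samples, the Chernoff bound gives failure probability at most $(2\sqrt{\eta(1-\eta)})^t\le(2/3)^t$. Average over the binomial variable $t$.\qed
\end{proof}

\begin{corollary}\label{cor:decode}
Let $\eta\le1/8$. The secret is the unique minimizer of $|b+Av|$ over $v\in\F_2^n$, except with probability at most
\begin{enumerate}
\item $2^{-m/8}$, for dense rows and $m\ge8n$;
\item $2^ne^{-m/(3n)}$, for approximate-sparse rows, or for rows of odd weight $d<n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For each $u=v+s\ne0$, mark the rows with $\langle a,u\rangle=1$, apply Lemma~\ref{lem:marked}, and take a union bound. For dense rows $\pi=1/2$, and $(5/6)^8<1/4$. For approximate-sparse rows, conditioning on all coordinates except one in the support of $u$ gives $\pi\ge\sigma/n\ge1/n$. For odd $d<n$, the vectors of weight $d$ contain a basis of $\F_2^n$. Apply a random coordinate permutation to this basis. Each of its $n$ members becomes uniform of weight $d$, and at least one is marked, so $\pi\ge1/n$.\qed
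\end{proof}

Thus it is enough for a solver to list candidates that include $s$ and to output the \emph{closest} one, that is, the one minimizing $|b+Av|$. We use this in the following standard bound.

\begin{lemma}[Prange's algorithm~\cite{Pra62}]\label{lem:prange}
If $n\ge4$, $m\ge8n$ and $\eta\le1/16$, then $S_{2/3}(n,m,\eta)\le2^{32\eta n}\,\poly(m)$.
\end{lemma}
\begin{proof}
Choose $\lceil4\cdot2^{32\eta n}\rceil$ random sets of $2n$ samples, apply Gaussian elimination to each, and output the closest candidate. With probability at least $5/6$ we have $|e|\le6\eta m$. In that case each set is error-free with probability at least
\[
\Big(1-\frac{|e|}{m-2n}\Big)^{2n}\ge(1-8\eta)^{2n}\ge2^{-32\eta n}.
\]
The first error-free set is chosen independently of $A$, so its rows have rank $n$ except with probability $2^{-n}$. By Corollary~\ref{cor:decode}, we succeed with probability at least $5/6-e^{-4}-2\cdot2^{-n}\ge2/3$.\qed
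\end{proof}

\section{Iterating Hardness Amplification}\label{sec:iter}

\begin{definition}
Two tuples of the same variant are \emph{$\lambda$-close} if the ratio of each pair of corresponding entries lies in $[e^{-\lambda},e^\lambda]$. A tuple $P$ is \emph{$(\lambda,Q)$-resistant} if
\[
S_{1-\delta}(P)>Q\cdot S_\eps(P')\qquad\text{for every $P'$ that is $\lambda$-close to $P$.}
\]
\end{definition}

Suppose that a reduction running in time $R$ solves $P$ with probability $1-\delta$, given any oracle that solves $P'$ with probability $\eps$. Then $S_{1-\delta}(P)\le\poly(R)\,S_\eps(P')$. So at a resistant tuple, a reduction either changes some parameter by a factor greater than $e^\lambda$, or takes time $Q^{\Omega(1)}$.

\begin{lemma}[Iteration]\label{lem:iter}
Let $Q\ge1$, and let $P_0,P_0',\dots,P_T,P_T'$ be tuples such that
\begin{enumerate}
\item[(a)] $S_{1-\delta}(P_i)\le Q\,S_\eps(P_i')$ for $i\le T$;
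\item[(b)] $S_\eps(P_i')\le S_{1-\delta}(P_{i+1})+B$ for $i<T$;
\item[(c)] $S_\eps(P_T')\le B$.
\end{enumerate}
Then $S_{2/3}(P_0)\le(T+1)\,B\,Q^{T+1}$.
\end{lemma}
\begin{proof}
Downward induction on $i$ gives $S_{1-\delta}(P_i)\le B(Q+Q^2+\dots+Q^{T+1-i})$, and $1-\delta\ge2/3$.\qed
\end{proof}

In each application we start from a hard tuple $P_0$. The absence of resistant tuples supplies $P_i'$ satisfying (a). We then choose $P_{i+1}$ satisfying (b), and show that an easy tuple is reached quickly whichever $P_i'$ were supplied.

\section{Limits of Self Amplification for Search-$\lpn$}\label{sec:dense}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:dense}
Let $32N\le M\le\poly(N)$ and $\eta_0\le1/20$. Suppose that $S_{2/3}(N,M,\eta_0)\ge2^h$, where $h=\omega(\log N)$ and $h\ge L$. For large $N$ there is a tuple $(n,m,\eta)$ with
\begin{equation}\label{eq:range}
N/2\le n\le2N,\qquad M/2\le m\le2M,\qquad \frac h{1024N}\le\eta\le\eta_0
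\end{equation}
that is $(\lambda,Q)$-resistant for
\[
\lambda=\frac1{48\ln N}\sqrt{\frac L{\eta M}},\qquad \log Q=\frac h{80}\sqrt{\frac L{\eta_0M}}.
\]
\end{theorem}

For example, $M=32N$ and $h=N^\beta$ give $\log Q=\Omega(\sqrt L\,N^{\beta-1/2})$. Every tuple in~\eqref{eq:range} satisfies the unique decoding condition $m>2n/(1-H_2(4\eta))$ of~\cite{AGL26}, where $H_2$ is binary entropy.

\begin{lemma}\label{lem:noise}
If $\eta\le1/2$, $\theta\ge0$ and $\theta^2\eta m\le L/16$, then $S_\eps(n,m,\eta)\le S_{1-\delta}(n,m,e^{-\theta}\eta)$.
\end{lemma}
\begin{proof}
The two noise rates differ by at most $\theta\eta$, and their log-odds differ by at most $\theta/(1-\eta)\le2\theta$. Hence the two laws of $(A,s,e)$ have Jeffreys divergence at most $2\theta^2\eta m\le L/8$. Apply Lemma~\ref{lem:overlap} to the event that the circuit outputs $s$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dense}]
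Suppose there is no such tuple. Put $\eta_*=h/(512N)$. Lemma~\ref{lem:prange} shows that $\eta_0>\eta_*$. Let $P_0=(N,M,\eta_0)$. Given a tuple $P_i$ in the range~\eqref{eq:range}, with noise rate $\eta_i$, define
\[
\theta_i=\frac1{12}\sqrt{\frac L{\eta_iM}},\qquad\lambda_i=\frac{\theta_i}{4\ln N}.
\]
There is a $\lambda_i$-close tuple $P_i'=(n',m',\eta')$ satisfying (a). If $\eta_i\le\eta_*$, stop and set $T=i$. Otherwise let $P_{i+1}=(n',m',e^{-\theta_i}\eta')$.

\emph{The tuples stay in range.} Since $\eta_iM\ge h/32\ge L/32$, we have $\theta_i\le1/2$. Since $\lambda_i\le\theta_i/8$,
\[
\tfrac12\le e^{-9\theta_i/8}\le\eta_{i+1}/\eta_i\le e^{-7\theta_i/8}.
\]
So $\eta_{i+1}\in[\eta_*/2,\eta_0]$. At every stage $t$,
\[
\sum_{i\le t}\theta_i\le\frac87\ln\frac{2\eta_0}{\eta_*}+\frac12\le2\ln N,
\]
and therefore $\sum_{i\le t}\lambda_i\le1/2$. Thus the dimension and the number of samples of every $P_i$ and $P_i'$ are within a factor $e^{1/2}<2$ of $N$ and $M$.

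\emph{Conditions (b) and (c).} We have $\theta_i^2\eta'm'\le4L/144$, so Lemma~\ref{lem:noise} gives (b). The tuple $P_T'$ has dimension at most $2N$, at least $16N$ samples, and noise rate at most $\min(2\eta_*,1/16)$. Lemma~\ref{lem:prange} gives (c) with $B=2^{h/4}\poly(N)$.

\emph{The number of rounds.} Each round lowers $\sqrt{\eta_i}$ by at least
\[
\sqrt{\eta_i}\,\big(1-e^{-7\theta_i/16}\big)\ge\frac{\sqrt{\eta_i}\,\theta_i}3=\frac1{36}\sqrt{\frac LM}.
\]
As $\eta_0M\ge L/16$, it follows that $T+1\le40\sqrt{\eta_0M/L}$, so $Q^{T+1}\le2^{h/2}$. Lemma~\ref{lem:iter} now gives $2^h\le2^{3h/4}\poly(N)$, contradicting $h=\omega(\log N)$.\qed
\end{proof}

\subsection{A Matching Reduction}

\begin{lemma}\label{lem:upper}
Let $m\ge8n$, $\eta\le\eta'\le1/8$ and $\rho\ge2^{-m/8}$. Suppose that an integer $w$ satisfies
\[
\Pr[W_\eta>w]\le\delta-3\rho,\qquad\Pr[W_{\eta'}<w]\le\eps-2\rho.
\]
Given an oracle $\mathcal O$ that solves $\lpn_{\eta',n,m}$ with probability $\eps$, one can solve $\lpn_{\eta,n,m}$ with probability $1-\delta$ in time $\poly(m/\rho)$.
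\end{lemma}
\begin{proof}
We have $\Pr[W_{\eta'}>m/2]\le(2/3)^m\le\rho$. Hence for some $w'\in[w,m/2]$, the oracle succeeds with probability at least $\rho$ conditioned on the error having weight $w'$.

Let $t$ be least with $4^t\ge4/\rho^3$. One trial on input $(A,b)$ is as follows. Choose uniformly $U\in\F_2^{m\times t}$, $V\in\F_2^{n\times t}$, $x\in\F_2^t$, $r\in\F_2^n$, $i\in\{0,\dots,m\}$ and an $m\times m$ permutation matrix $\Pi$. Set $A'=A+UV^\top$ and record the candidate
\[
r+\mathcal O\big(\Pi A',\ \Pi(b+Ux+1^i0^{m-i}+A'r)\big).
\]

Fix $s$ and $e$ with $|e|\le w$. As $i$ increases, the weight of $e+1^i0^{m-i}$ moves from $|e|$ to $m-|e|$ in steps of one. Fix $i_0$ for which this vector, call it $e'$, has weight $w'$. Define
\[
f(X)=\Pr_{\Pi,r,\mathcal O}\big[\mathcal O(\Pi X,\Pi(Xr+e'))=r\big],\qquad g(A)=\E_{U,V}f(A+UV^\top).
\]
Over uniform matrices, $\E g=\E f\ge\rho$. The event that $i=i_0$ and $x=V^\top s$ has probability $2^{-t}/(m+1)$ and is independent of $(U,V,r,\Pi)$. On this event the label vector in the query is $\Pi(A'(s+r)+e')$, so the candidate equals $s$ with probability $g(A)$.

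For a nonzero $Y\in\F_2^{m\times n}$,
\[
\E_{U,V}(-1)^{\mathrm{tr}(Y^\top UV^\top)}=\Pr[YV=0]\le2^{-t}.
\]
So each nonconstant Fourier coefficient of $g$ is that of $f$ multiplied by at most $2^{-t}$. By Parseval's identity $\mathrm{Var}(g)\le4^{-t}$, and by Chebyshev's inequality $\Pr_A[g(A)<\rho/2]\le\rho$.

Run $\lceil2^{t+1}(m+1)\rho^{-1}\ln(1/\rho)\rceil$ trials and output the closest candidate. We fail only if $|e|>w$, or $g(A)<\rho/2$, or all trials miss despite neither happening, or $s$ is not the unique closest vector. The total probability is at most $(\delta-3\rho)+\rho+\rho+\rho$.\qed
\end{proof}

\begin{corollary}\label{cor:upper}
Let $m\ge8n$, $\eta\le1/20$ and $L\le\eta m/16$. Then the reduction works in time $\poly(m/(\eps\delta))$ with $\eta'=\big(1+4\sqrt{L/(\eta m)}\big)\eta$.
\end{corollary}
\begin{proof}
Take $\rho=\eps\delta/2$ and $w=\lfloor\eta m+2\sqrt{\eta mL}\rfloor$. Then $\rho\ge2^{-m/8}$ and $\eta'\le2\eta$. By Chernoff bounds, both tail probabilities in Lemma~\ref{lem:upper} are at most $e^{-L}=\eps\delta$, which suffices.\qed
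\end{proof}

When $L=o(h)$, this applies to every tuple in~\eqref{eq:range}. So the loss $\lambda$ in Theorem~\ref{thm:dense} is then optimal up to a factor $O(\log N)$.

\subsection{The Exact Threshold}

Write $\eta^{+\tau}=\eta+\tau\sqrt{\eta(1-\eta)/m}$.

\begin{theorem}\label{thm:sharp}
Fix $\eps,\delta$ and $\tau\ge0$, and let $z=\Phi^{-1}(1-\eps)+\Phi^{-1}(1-\delta)$. Let $8n\le m\le\poly(n)$, with $n$ large.
\begin{enumerate}
\item Let $\tau>z$ and $\omega(1/m)\le\eta\le1/20$. There is a polynomial-time reduction that solves $\lpn_{\eta,n,m}$ with probability $1-\delta$, given an oracle that solves $\lpn_{\eta^{+\tau},n,m}$ with probability $\eps$.
\item Let $\tau<z$. Suppose that $S_{2/3}(n,m,\eta_0)\ge2^h$, where $\eta_0\le1/20$ and $h=\omega(\log n)$. Then some $\eta\in[h/(1024n),\eta_0]$ satisfies
\[
S_{1-\delta}(n,m,\eta)\ge2^{\Omega(h/\sqrt{\eta_0m})}\cdot S_\eps(n,m,\eta^{+\tau}).
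\]
\end{enumerate}
\end{theorem}

We replace Lemma~\ref{lem:noise} by a Neyman--Pearson argument. By the Berry--Esseen theorem, the normal approximations below have error $O(1/\sqrt{\eta m})$.

\begin{lemma}\label{lem:np}
Fix $\eps,\delta$ and $\tau_1<z$. If $\eta\le1/20$, $\eta m$ is large enough and $\eta\le\eta'\le\eta^{+\tau_1}$, then $S_\eps(n,m,\eta')\le S_{1-\delta}(n,m,\eta)$.
\end{lemma}
\begin{proof}
Take a circuit with success probability at least $1-\delta$ at rate $\eta$. Let $p(w)$ be its success probability conditioned on $|e|=w$, which does not depend on the rate. Let $w_*$ be largest with $\Pr[W_\eta\le w_*]\le1-\delta$. The ratio $\Lambda(w)=\Pr[W_{\eta'}=w]/\Pr[W_\eta=w]$ is nondecreasing, so
\[
\big(p(w)-\mathbf 1_{w\le w_*}\big)\big(\Lambda(w)-\Lambda(w_*)\big)\ge0\qquad\text{for all }w.
\]
Averaging over $w\sim W_\eta$ gives $\E\,p(W_{\eta'})\ge\Pr[W_{\eta'}\le w_*]$. By the normal approximation, this is at least $\Phi(\Phi^{-1}(1-\delta)-\tau_1)-o(1)$, which exceeds $\eps$.\qed
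\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
For the first part, choose constants $\rho>0$ and $u$ with
\[
\Phi^{-1}(1-\delta+3\rho)<u<\tau-\Phi^{-1}(1-\eps+2\rho).
\]
By the normal approximation, $w=\lfloor m\eta^{+u}\rfloor$ satisfies the hypotheses of Lemma~\ref{lem:upper}.

For the second part, let $c=(z-\tau)/2$ and $\eta_*=h/(512n)$. As before, $\eta_0>\eta_*$. Set
\[
\eta_{i+1}=\eta_i-c\sqrt{\eta_i(1-\eta_i)/m},
\]
stopping at the first $T$ with $\eta_T\le\eta_*$. Since $\eta_*m\to\infty$, consecutive rates have ratio $1-o(1)$, and $\eta_T\ge\eta_*/2$. Each step lowers $\sqrt{\eta_i}$ by $\Omega(1/\sqrt m)$, so $T+1=O(\sqrt{\eta_0m})$.

Let $P_i=(n,m,\eta_i)$ and $P_i'=(n,m,\eta_i^{+\tau})$. We have $\eta_i^{+\tau}=\eta_{i+1}^{+(\tau+c+o(1))}$ and $\tau+c<z$, so Lemma~\ref{lem:np} gives (b). Lemma~\ref{lem:prange} gives (c) with $B=2^{h/4}\poly(n)$. By Lemma~\ref{lem:iter}, condition (a) must fail for some $i$ when $Q=2^{h/(2(T+1))}$.\qed
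\end{proof}

\section{Limits of Self Amplification for Sparse Search-$\lpn$}\label{sec:sparse}

At constant noise, Corollary~\ref{cor:upper} amplifies dense $\lpn$ with relative loss $O(\sqrt{L/m})$. We now show that for approximate-sparse matrices the loss does not shrink in this way as $m$ grows.

\begin{theorem}\label{thm:sparse}
Suppose that Assumption~\ref{as:sparse} holds for some $\beta\in(1/2,1)$. Fix $C\ge3$, $\gamma\in(0,1/2)$ and $\eta_0\in(0,1/8)$. There is a constant $C'$ such that, for all large $N$ and all $\eps,\delta$ with $L\le N$, some tuple $(n,m,\eta,\sigma)$ with
\[
n=(1+o(1))N,\qquad N^C\le m\le N^{C'},\qquad\eta=(1+o(1))\eta_0,\qquad\sigma=\Theta(\log N)
\]
is $(\lambda,Q)$-resistant for
\[
\lambda=\sqrt L\,N^{-1/2-\gamma},\qquad\log Q=\sqrt L\,N^{\beta-1/2-\gamma}.
\]
For fixed $C$ and $\gamma$, the constant $C'$ tends to $C$ as $\beta\to1$.
\end{theorem}

These tuples satisfy the condition $m\ge48n^3/\sigma^2$ of~\cite{AGL26}. The gap $Q$ is superpolynomial in $N/(\eps\delta)$ whenever $L\le N^{2\beta-1-3\gamma}$.

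It is convenient to describe the sparsity by $y=\sigma/(1-\sigma/n)$. The law of a row, and the expected number of zero rows, are then
\[
\mu_y(a)=\frac{(y/n)^{|a|}}{(1+y/n)^n},\qquad Z=m\,(1+y/n)^{-n}.
\]
The expected number of rows of weight $w$ is $Z\binom nw(y/n)^w\le Zy^w/w!$.

\subsection{Lowering the Sparsity by Rejection Sampling}

Fix reals $\theta,j>0$. For $P=(n,m,\eta,\sigma)$, put
\[
\tilde y=e^{-\theta}y,\qquad\kappa=e^{\theta j}\Big(\frac{1+\tilde y/n}{1+y/n}\Big)^n,\qquad\tilde m=\lfloor(1-1/n)\kappa m\rfloor.
\]
Let $F(P)$ be the tuple with dimension $n$, noise rate $\eta$, row law $\mu_{\tilde y}$ and $\tilde m$ samples. The map $F$ almost preserves the quantity $\Psi(P):=Zy^j$. Indeed, substituting the definitions gives
\begin{equation}\label{eq:psi}
\Psi(F(P))=\frac{\tilde m}{\kappa m}\,\Psi(P).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\xi=\Pr_{a\sim\mu_{\tilde y}}[\,|a|<j\,]$. If $\kappa m\ge24n^2$, $\xi\le1/(2n)$ and $\tilde m\,\xi\,(\theta j)^2\le L/16$, then
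\[
S_\eps(P)\le S_{1-\delta}(F(P))+\poly(nm).
\]
\end{lemma}
\begin{proof}
Given an instance of $P$, keep each sample independently with probability $\min(1,e^{-\theta(|a|-j)})$, where $a$ is its row. If at least $\tilde m$ samples are kept, run the circuit for $F(P)$ on the first $\tilde m$ of them.

The probability that a sample has row $a$ and is kept equals
\[
\kappa\,\mu_{\tilde y}(a)\,\varphi(a),\qquad\text{where }\varphi(a)=\min\big(1,e^{-\theta(j-|a|)}\big).
\]
Below, expectations are over $a\sim\mu_{\tilde y}$. Since $\varphi=1$ on rows of weight at least $j$, we have $1-\xi\le\E\varphi\le1$. The number of kept samples has mean at least $(1-\frac1{2n})\kappa m$ and variance at most $\kappa m$. By Chebyshev's inequality, it is less than $\tilde m$ with probability at most $4n^2/(\kappa m)\le1/6$.

Condition on the set of kept indices. The kept rows are independent with law $\hat\mu=\mu_{\tilde y}\varphi/\E\varphi$. The secret and the errors keep their laws and are independent of these rows. Now $0\le1-\varphi\le-\ln\varphi\le\theta j$, and both functions vanish on rows of weight at least $j$. Therefore
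\[
J(\hat\mu,\mu_{\tilde y})=\frac{\mathrm{Cov}(1-\varphi,\,-\ln\varphi)}{\E\varphi}
\le\frac{\E[(1-\varphi)(-\ln\varphi)]}{\E\varphi}\le2\xi(\theta j)^2.
\]
Over $\tilde m$ samples the divergence is at most $L/8$. By Lemma~\ref{lem:overlap}, the circuit succeeds with conditional probability at least $6\eps/5$ whenever it is run. It is run with probability at least $5/6$.\qed
\end{proof}

\subsection{Reduction from Search-$\lpn^{=d}$ to Search-$\lpn^{\approx\sigma}$}

The reduction in~\cite{AGL26} goes from the approximate-sparse variant to the exact-sparse one. We need the opposite direction, which is possible when light rows are rare.

\begin{lemma}\label{lem:hard}
Suppose that Assumption~\ref{as:sparse} holds for $\beta>0$, and fix $\zeta<\beta$ and $\eta_0\in(0,1/8)$. Let $P=(n,m,\eta_0,\sigma)$ satisfy $m\le\poly(n)$, $\sigma=O(\log n)$ and $Z\le n^{\zeta+o(1)}$. Then $S_{2/3}(P)\ge2^{n^\beta/2}$ for large $n$.
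\end{lemma}
\begin{proof}
Let $\ell=\ln n$. Choose a constant $D$ with $n^D\ge mn^2+n^3$, and let $d$ be given by the assumption. Given $n^D$ samples of $\lpn^{=d}$ at noise rate $\ell^{-3}$, set aside $n^3$ of them and read the rest as a stream.

Draw independent weights $w_1,\dots,w_m\sim\mathrm{Bin}(n,\sigma/n)$, and call an index $i$ \emph{light} if $w_i<d^2$. The expected number of light indices is at most $Z\sum_{w<d^2}y^w\le n^{\zeta+o(1)}$. The probability that some $w_i$ exceeds $\ell^2$ is at most $m(e\sigma/\ell^2)^{\ell^2}=o(1)$. So with probability $1-o(1)$, there are at most $n^\beta/4$ light indices and every $w_i\le\ell^2$. Abort otherwise.

\emph{Indices that are not light.} The integers $d$ and $d-2$ are coprime, so every integer at least $(d-1)(d-3)$ is a nonnegative integer combination of them. Applying this to $w_i-d$, write $w_i=ud+v(d-2)$ with $u\ge1$ and $v\ge0$. Start from the zero sample and proceed as follows.
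\begin{enumerate}
\item Repeat $u$ times: read the stream until a row is disjoint from the current row, and add that sample.
\item Repeat $v$ times: read the stream until a row meets the current row in exactly one coordinate, and add that sample.
\end{enumerate}
The resulting row has weight $w_i$. The procedure commutes with coordinate permutations, so the row is uniform among vectors of that weight. No choice depends on the labels, so the error is independent of the row and has rate at most $(u+v)\ell^{-3}\le1/\ell$. Flip the label with the probability that raises this rate to exactly $\eta_0$. Different indices use successive disjoint parts of the stream, and so give independent samples.

A row of the stream passes the first test with probability $1-o(1)$. It passes the second with probability $(1-o(1))wd/n\ge1/n$, where $w\in[1,\ell^2]$ is the current weight. On an unending stream we would read at most $mn\ell^2$ samples in expectation. Our stream therefore runs out with probability $o(1)$.

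\emph{Light indices.} Choose uniform rows of the prescribed weights, and try all assignments of labels to them. There are at most $2^{n^\beta/4}$ assignments. For the analysis, give these rows their true labels with fresh $\Ber(\eta_0)$ errors. This is one of the assignments tried, and the instance it produces, together with $s$, is within statistical distance $o(1)$ of the law defined by $P$.

Run an optimal circuit for $P$ on every assignment. The secret is among the outputs with probability at least $2/3-o(1)$. Return the output that is closest on the $n^3$ reserved samples. By Corollary~\ref{cor:decode}, this is correct with probability at least $1/2$. Hence
$2^{n^\beta}\le2^{n^\beta/4}\,\poly(n)\,S_{2/3}(P)$.\qed
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[of Theorem~\ref{thm:sparse}]
Let $\ell=\ln N$. Choose $\alpha\in(0,1)$, depending only on $C$ and $\gamma$, with $\alpha\ln(e(C-1)/\alpha)\le\gamma$. Set
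\[
j=\alpha\ell,\qquad y_*=(C-1)\ell,\qquad K=e^{2(1-\beta)/\alpha},\qquad C'=1+K(C-1).
\]
Then $C'\to C$ as $\beta\to1$, and
\begin{equation}\label{eq:choices}
(ey_*/j)^j\le N^\gamma,\qquad K^j=N^{2-2\beta}.
\end{equation}
Let $\theta=\sqrt L\,N^{-1/2-2\gamma/3}$ and $T=\lceil(\ln K)/\theta\rceil$. Since $1\le L\le N$ and $\gamma<1/2$,
\begin{equation}\label{eq:small}
\theta\ell=o(1),\qquad T=o(N),\qquad(T+1)\lambda=O(N^{-\gamma/3}).
\end{equation}

Let $P_0$ have dimension $N$, noise rate $\eta_0$, sparsity parameter $y=Ky_*$, and $\lceil\ell N^{2\beta-1}(1+y/N)^N\rceil$ samples. It has $Z=(1+o(1))\ell N^{2\beta-1}$, and $2\beta-1<\beta$. So Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:hard}
S_{2/3}(P_0)\ge2^{N^\beta/2}.
\end{equation}
For $i=0,\dots,T$, stop if $P_i$ is $(\lambda,Q)$-resistant. Otherwise choose a $\lambda$-close $P_i'$ satisfying (a) and, if $i<T$, let $P_{i+1}=F(P_i')$. We show that all these tuples lie in the range stated in the theorem, and that the process must stop at a resistant one.

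\emph{The tuples stay in range.} The map $F$ fixes $n$ and $\eta$ and lowers $\ln y$ by $\theta$. While $y=O(\ell)$, passing to a $\lambda$-close tuple changes $\ln y$ by $O(\lambda)$. By~\eqref{eq:small}, both $P_i$ and $P_i'$ have
\[
n=(1+o(1))N,\qquad\eta=(1+o(1))\eta_0,\qquad y=Ke^{-\theta i}y_*+o(1),
\]
uniformly in $i$. In particular $y_*-o(1)\le y\le Ky_*+o(1)$, so $y>j$ and $\sigma=\Theta(\ell)$. Also $\kappa=e^{O(\theta\ell)}=1+o(1)$ at every step.

We claim that, throughout,
\begin{equation}\label{eq:inv}
\Psi=(1+o(1))\,N\ell\,y_*^{\,j}\qquad\text{and}\qquad N^C\le m\le N^{C'}.
\end{equation}
The first statement implies the second. Indeed $m=\Psi y^{-j}(1+y/n)^n=(1+o(1))\Psi y^{-j}e^y$, and the derivative of $y-j\ln y$ lies in $[0,1]$ for $y\ge j$. Hence
\[
(1-o(1))\,\ell N^C\le m\le(1+o(1))\,\ell N^{2\beta-1+K(C-1)}.
\]
The first statement holds for $P_0$ by~\eqref{eq:choices}. Passing to a $\lambda$-close tuple changes
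$\ln\Psi=\ln m-n\ln(1+y/n)+j\ln y$
by $O(\lambda\ell)$. While $m\ge N^3$, applying $F$ changes $\ln\Psi$ by $O(1/N)$, by~\eqref{eq:psi}. The total change is $O((T+1)\lambda\ell+T/N)=o(1)$, so~\eqref{eq:inv} follows by induction.

\emph{Condition (b).} Apply Lemma~\ref{lem:tilt} to $P_i'$. The hypothesis $\kappa m\ge24n^2$ follows from~\eqref{eq:inv}. Let $\tilde Z$ be the value of $Z$ for $P_{i+1}$. Using $\tilde y\ge j$, then~\eqref{eq:inv} and~\eqref{eq:choices},
\[
\tilde m\,\xi\le\tilde Z\sum_{w<j}\frac{\tilde y^w}{w!}
\le\tilde Z\Big(\frac{\tilde y}j\Big)^j\sum_{w\ge0}\frac{j^w}{w!}
=\Psi(P_{i+1})\Big(\frac ej\Big)^j\le2\ell N^{1+\gamma}.
\]
Since $\tilde m\ge N^3$, we get $\xi=o(1/N)$. We also get
$\tilde m\,\xi\,(\theta j)^2\le2\ell^3N^{-\gamma/3}L=o(L)$.
So (b) holds with $B=\poly(N)$.

\emph{Condition (c).} The tuple $P_T'$ has $y=y_*+o(1)$, so $y^j=(1+o(1))y_*^{\,j}$ and $Z=(1+o(1))N\ell$. Each unit vector therefore occurs as a row $Zy/n=\Theta(\ell^2)$ times in expectation. Estimate each bit of $s$ by the majority label on the corresponding unit vector. By Lemma~\ref{lem:marked}, some bit is wrong with probability at most $ne^{-\Omega(\ell^2)}=o(1)$. So (c) holds with $B=\poly(N)$.

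If no $P_i$ were resistant, then Lemma~\ref{lem:iter}, the identity $\log Q=\lambda N^\beta$ and~\eqref{eq:small} would give
\[
S_{2/3}(P_0)\le\poly(N)\,2^{(T+1)\lambda N^\beta}=2^{o(N^\beta)},
\]
contradicting~\eqref{eq:hard}.\qed
\end{proof}

The next proposition, proved in Appendix~\ref{app}, limits how resistant a sparse tuple can be.

\begin{proposition}\label{prop:rhc}
Let $n$ be large, $m\ge n^3$, $L\le2n$, $0<\eta\le1/8$ and $0<\lambda\le1$. Then
\[
S_{1-\delta}(n,m,\eta,\sigma)\le e^{O(L/(\lambda\eta))}\,\poly(m)\cdot S_\eps(n,m,e^\lambda\eta,\sigma).
\]
\end{proposition}

For the loss $\lambda$ and the range of Theorem~\ref{thm:sparse}, every resistant tuple thus has $\log Q=O(\sqrt L\,N^{1/2+\gamma})$. The theorem attains $\sqrt L\,N^{\beta-1/2-\gamma}$. If Assumption~\ref{as:sparse} holds for every $\beta<1$, both exponents can be made arbitrarily close to $1/2$.

\appendix
\section{Proof of Proposition~\ref{prop:rhc}}\label{app}

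We use the following form of~\cite[Corollary 1.11]{MOS13}. Let $(\Omega,\nu)$ be a finite probability space. Let $H$ be the Markov kernel that keeps its input with probability $c$ and otherwise resamples it from $\nu$. If $q<p<1$ and $c\le(1-p)/(1-q)$, then every positive $f$ on $\Omega^m$ satisfies $\|H^{\otimes m}f\|_q\ge\|f\|_p$, with norms taken under $\nu^m$. Nonnegative $f$ are covered by taking limits.

\begin{proof}
Let $\eta'=e^\lambda\eta<1/2$, and define $r$ by $4r=(\eta'-\eta)/(1/2-\eta)$. Then $\lambda\eta/2\le r<1/4$. In one trial, replace each sample independently, with probability $4r$, by a fresh row with a uniform label. Then shift the secret by a uniform vector, run the circuit for rate $\eta'$, and undo the shift.

Let $\Omega$ be the set of pairs (row, error bit). Let $\mu$, $\nu$ and $\omega$ be the laws on $\Omega$ at noise rates $\eta$, $\eta'$ and $1/2$. For $x\in\Omega^m$, let $f(x)$ be the success probability of the circuit over a uniform secret, so that $\E_{\nu^m}f\ge\eps$. On an instance with rows and errors $x$, a trial succeeds with probability $g(x)=G^{\otimes m}f(x)$. Here $G$ is the kernel that keeps its input with probability $1-4r$ and otherwise resamples from $\omega$. By the choice of $r$, we have $\mu G=\nu$.

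Since $\omega\ge\nu/2$ pointwise, we can write $G(x,\cdot)=(1-2r)G'(x,\cdot)+2r\nu$ for a Markov kernel $G'$. Then $\mu G'=\nu$ and $G=G'H$, where $H$ has $c=1-2r\le(1-r)/(1+r)$. Apply Jensen's inequality, and then the cited inequality with $p=r$ and $q=-r$:
\[
\E_{\mu^m}\big[g^{-r}\big]\le\E_{\nu^m}\big[(H^{\otimes m}f)^{-r}\big]\le\big(\E_{\nu^m}f^r\big)^{-1}\le1/\eps.
\]
By Markov's inequality, $g(x)\ge(\eps\delta/3)^{1/r}$ except with probability $\delta/3$.

Run $\lceil(3/(\eps\delta))^{1/r}\ln(3/\delta)\rceil=e^{O(L/(\lambda\eta))}$ trials and output the closest candidate. The secret is among the candidates except with probability $2\delta/3$. By Corollary~\ref{cor:decode}, it is the unique closest vector except with probability $2^ne^{-n^2/3}\le\delta/3$.\qed
\end{proof}

\end{document}
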